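# Prescribing the Law of the Terminal Value in Generalized Proximal Point Algorithms for Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the value at which an interior proximal method ends when it is applied to a quasiconvex function on the nonnegative orthant from a random starting point. Suppose that $n\ge4$ and that the starting point has a smooth density with compact support in the open orthant. Given $p\in(0,1)$ and any probability measure $m$ with compact support in $(0,\infty)$, we construct a strictly quasiconvex $C^2$ function, with minimum value $0$, for which the terminal value has exactly the law $p\delta_0+(1-p)m$. The result covers $\varphi$-divergences with power kernel, regularized second order homogeneous distances and smooth separable Bregman distances. It holds for all bounded sequences of regularization parameters above a threshold. The starting points from which the method fails form a closed nowhere dense set. For $n=2,3$ the same is true when the support of $m$ has Assouad dimension less than $(n+1)/4$, and this bound is sharp.

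**Keywords:** Interior proximal methods, quasiconvex programming, random initialization, critical values.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex. We are concerned with the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad x\ge0. \tag{1.1}$$

The proximal point algorithm [12, 15] is adapted to this constraint by putting a distance-like function $d$ in the place of the quadratic term:

$$x^0>0,\qquad x^{k+1}\in\arg\min_{x>0}\{f(x)+\lambda_kd(x,x^k)\},\qquad 0<\lambda_k\le\bar\lambda. \tag{1.2}$$

Three choices of $d$ are customary:

$$\sum_iy_i\varphi(x_i/y_i),\qquad \sum_iy_i^2\varphi(x_i/y_i),\qquad h(x)-h(y)-\langle\nabla h(y),x-y\rangle. \tag{1.3}$$

For quasiconvex $f$, the first was studied in [8, 9] with $\varphi(t)=t-\log t-1$, and the third in [18]. An inexact version is given in [14]. Brito, Oliveira, Lopes and Cruz Neto [6] treat the three families together, as algorithms A1, A2 and A3. Their principal result is a test for the limit $\bar x$ of the iterates: it solves (P) if $\nabla f(\bar x)\ne0$. They also give the sufficient condition $\lambda_k\to0$.

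When the parameters stay away from zero, a convergent run can therefore fail only at a zero of the gradient which is not a minimizer. The usual remedy is to draw $x^0$ at random. We ask what this achieves: *which probability laws can the terminal value $\ell(x^0):=\lim_kf(x^k)$ have?*

We have not found this question in the literature. Random initialization avoids strict saddle points [11], but a $C^2$ quasiconvex function has none. Examples modelled on $t^3$ give laws with atoms at nonoptimal values. Functions with many critical values go back to Whitney [21], and the possible sets of critical values are studied in [4, 22]. These works do not impose quasiconvexity, and they do not say which values an algorithm reaches, or with what probability.

Our main result, Theorem 4.1, says that for $n\ge4$ the law of the nonoptimal values is arbitrary. Fix a smooth density for $x^0$ with compact support in the open orthant, a number $p\in(0,1)$, and a probability measure $m$ with compact support in $(0,\infty)$. There is a strictly quasiconvex $f\in C^2$ with $\min f=0$ such that

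$$\ell(x^0)\ \text{ has the law }\ p\,\delta_0+(1-p)\,m$$

for every bounded sequence $\{\lambda_k\}$ above a threshold that depends on $f$. This holds for A2, for A3 with smooth $h$, and for A1 with a power kernel, a class that contains the three kernels listed in [6]. If $n\ge2s$, the function can be taken of class $C^s$.

For instance, the method may succeed from an open dense subset of the support of $x^0$ and still fail with probability $0.99$, the wrong values being uniformly distributed over an interval. Independent restarts then almost surely never return the same wrong value twice.

For $n=2,3$ the construction works when the support of $m$ has Assouad dimension less than $(n+1)/4$. Theorem 4.2 shows that this bound cannot be relaxed. In the plane, it is known from [3] that the values at which a lower semicontinuous function has a zero proximal subgradient form a Lebesgue null set.

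Several ingredients have precedents. Nested bumps over a Cantor set come from [21]. Critical sets of positive measure with an absolutely continuous image appear in [1], and level sets are prescribed to produce counterexamples in convex optimization in [5]. Lemma 2.2 is a variant of Walker's alias method [20]. Lemma 2.5 is close in spirit to the estimates for continuous solutions of balance laws in [10, 7]. The main difficulty here is to keep all sublevel sets convex while controlling the run from every starting point.

Section 2 collects the distances and the geometric tools. Section 3 presents the algorithms and builds the objective function. Section 4 contains the convergence analysis, and Section 5 our conclusions.

Throughout, $n\ge2$ and $q:=n-1$. We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the closed and open orthants, $\nabla_1d$ for the gradient in the first variable, $d_H$ for the Hausdorff distance and $\mathcal H^\alpha$ for Hausdorff measure. The letter $C$ denotes constants that may change from line to line.

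## 2 Preliminary

We begin with the distances of [6]. Let $\Phi$ be the class of closed convex functions $\varphi$ on $[0,\infty)$ which are $C^2$ and strictly convex on $(0,\infty)$ and satisfy $\varphi'(0^+)=-\infty$, $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)>0$.

**Definition 2.1** The three distances in (1.3) are taken, respectively, with:

(i) $\varphi\in\Phi_1$, that is, $\varphi\in\Phi$ and $\varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)\log t$;

(ii) $\varphi\in\Phi_2$, that is, $\varphi=\mu\varphi_0+\frac\nu2(t-1)^2$, where $\varphi_0\in\Phi$, $\nu>\mu\varphi_0''(1)>0$ and $\varphi_0''(1)(1-1/t)\le\varphi_0'(t)\le\varphi_0''(1)(t-1)$;

(iii) $h(x)=\sum_ih_i(x_i)$, where $h_i$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, $h_i''>0$, and $h_i'$ maps $(0,\infty)$ onto $\mathbb R$.

A *power kernel* is given by $\varphi'(t)=(t^\beta-1)/\beta$ with $-1\le\beta\le0$, read as $\log t$ for $\beta=0$. Power kernels belong to $\Phi_1$. The values $\beta=0,-1,-\frac12$ give $t\log t-t+1$, $t-\log t-1$ and $2(\sqrt t-1)^2$.

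**Lemma 2.1** *In the three cases let $H(z,y)$ be, respectively, $\varphi''(1)\sum_i(z_i\log(z_i/y_i)+y_i-z_i)$, $\frac12\varphi''(1)\|z-y\|^2$ and $d(z,y)$. Then*

$$\langle\nabla_1d(x,y),z-x\rangle\le H(z,y)-H(z,x)\qquad(x,y,z>0).$$

*For $z>0$ the sublevel sets of $H(z,\cdot)$ are bounded. In cases (i) and (iii) they are compact subsets of $\mathbb R^n_{++}$.*

**Proof:** This is standard [19, 2]. In each coordinate, apply the upper bound on $\varphi'$ to the term containing $z_i$ and the lower bound to the term containing $x_i$. In case (ii) these bounds are $\frac12\varphi''(1)(t-1/t)\le\varphi'(t)\le\varphi''(1)(t-1)$. In case (iii) use the three-point identity. The assertion on sublevel sets follows from the formulas, using $h_i'(0^+)=-\infty$ and $h_i'(\infty)=\infty$ in case (iii). $\square$

**Definition 2.2** The *Assouad dimension* $\dim_AE$ of $E\subset\mathbb R$ is the infimum of the $\alpha>0$ for which there is $K$ such that, whenever an interval is cut into $R$ equal parts, at most $KR^\alpha$ of them meet $E$. Always $\dim_AE\le1$.

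**Lemma 2.2** *Let $A,L$ be positive integers. Every probability vector with $AL$ entries is the average of $A$ probability vectors, each with at most $2L$ nonzero entries.*

**Proof:** Multiply the vector by $A$ and use induction on $A$, the case $A=1$ being clear. For $A\ge2$, the $L$ smallest entries have sum at most $1$ and the $L$ largest have sum at least $1$. Form a probability vector from all of the former and a suitable fraction of the latter. What remains has mass $A-1$ and is carried by $(A-1)L$ entries. $\square$

We now build a model for the critical set. Fix an integer $s\ge2$, a number $\theta\in(0,1)$, and a probability measure $m$ with compact support in $(0,1]$ such that

$$\dim_A(\operatorname{supp}m)<\frac{n+1}{2s}. \tag{2.1}$$

Take $\alpha<(n+1)/(2s)$ and $K$ as in Definition 2.2. For an even integer $M$ put

$$L=M^2,\qquad A=M^q/2,\qquad R=(8L)^s.$$

Since $AL=M^{n+1}/2$ and $2s\alpha<n+1$, we can fix $M$ so large that $KR^\alpha\le AL$.

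*Cubes.* Put $\theta_j=\theta+(1-\theta)/(j+1)$. The only cube of generation $0$ is $[0,1]^q$. Cut each cube of generation $j-1$ into $M^q$ equal parts, and shrink each part about its centre to a closed cube of side $\theta_jM^{-j}$. These are the cubes of generation $j$. The margin between such a cube and the boundary of its part is

$$\gamma_j=\frac{(1-\theta)M^{-j}}{2j(j+1)}.$$

The points lying in a cube of every generation form a Cantor set $\mathcal C$ of measure $\theta^q$.

*Intervals.* Choose $r_0>0$ with $\operatorname{supp}m\subset[6r_0,1]$, and put $r_j=r_0R^{-j}$. The intervals of generation $j$ are those $[ir_j,(i+1)r_j)$, $i\in\mathbb Z$, which have positive $m$-measure. Each has at most $AL$ children in the next generation. We write $\hat Q$ and $\hat I$ for the parents of a cube $Q$ and of an interval $I$.

**Lemma 2.3** *One can select pairs $(Q,I)$ of equal generation, called cells, with the following properties.*

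(i) *If $(Q,I)$ is a cell of generation $j\ge1$, then $(\hat Q,\hat I)$ is a cell. For given $Q$ and $\hat I$ there are at most $2L$ such cells.*

(ii) *Let $Z_j$ be the union of the sets $Q\times\bar I$ over the cells of generation $j$. Then $Z=\bigcap_jZ_j$ is a compact totally disconnected subset of $\mathcal C\times\operatorname{supp}m$.*

(iii) *The number $T(\xi):=\max\{t:(\xi,t)\in Z\}$ is defined for every $\xi\in\mathcal C$. It has the law $m$ when $\xi$ is uniformly distributed on $\mathcal C$.*

**Proof:** Label the children of each cube by the pairs $(i,\epsilon)\in\{1,\dots,A\}\times\{0,1\}$. A uniform point $\xi\in\mathcal C$ has independent uniform labels $(i_j,\epsilon_j)$, $j\ge1$. Split $\{\epsilon_j\}$ into infinitely many infinite subsequences and read each as a binary expansion. This gives continuous functions $U_0,U_1,\dots$ on $\mathcal C$ which are uniform on $[0,1]$ and independent of one another and of the $i_j$.

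By Lemma 2.2, the conditional distribution of $m$ on the children of an interval $I$ is the average of distributions $m_{I,1},\dots,m_{I,A}$, each carried by at most $2L$ children. To *sample* a finite distribution with $U\in[0,1]$, we partition $[0,1]$ into intervals whose lengths are its positive probabilities, and see which one contains $U$.

Sample $I_0(\xi)$ from the intervals of generation $0$, weighted by $m$, with $U_0$. Then sample $I_j(\xi)$ from $m_{I_{j-1}(\xi),\,i_j}$ with $U_j$. By induction, $I_j(\xi)=I$ with probability $m(I)$. The left endpoints of the $I_j(\xi)$ converge to a number $T_0(\xi)$, and their laws converge weakly to $m$. So $T_0$ has the law $m$.

Call $(Q,I)$ a cell of generation $j$ if $I=I_j(\xi)$ for some $\xi\in Q\cap\mathcal C$. Since $i_j$ is constant on $Q\cap\mathcal C$, (i) holds.

The compact sets $Z_j$ decrease, and $Z\subset\mathcal C\times\operatorname{supp}m$. Each vertical fibre of $Z$ is covered by $C(2L)^j$ intervals of length $r_j$. As $2L<R$, the fibres are null sets. Since $\mathcal C$ is totally disconnected, (ii) follows.

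We have $(\xi,T_0(\xi))\in Z$ for every $\xi\in\mathcal C$. For almost every $\xi$, no $U_j(\xi)$ is an endpoint in any of the countably many partitions used above. For such $\xi$, each $I_j$ is constant near $\xi$ in $\mathcal C$. If $(\xi,t)\in Z$, it follows that $t\in\overline{I_j(\xi)}$ for every $j$, so $t=T_0(\xi)$. Hence $T=T_0$ almost everywhere. $\square$

The next lemma deforms the level sets of the function $(\xi,y)\mapsto y$ so that it becomes critical exactly over $Z$. The deformation is small in $C^2$ along each level set.

**Lemma 2.4** *There is $C_0$ such that, for every small $a_0>0$, there is a continuous function $u$ on $[0,1]^q\times\mathbb R$ with the following properties.*

(i) *$u$ has compact support in $(0,1)^q\times[3r_0,2]$, and $\|u(\cdot,t)\|_{C^2}\le C_0a_0$ for all $t$.*

(ii) *For each $\xi$ the map $t\mapsto t+u(\xi,t)$ is an increasing bijection of $\mathbb R$. Its inverse $y\mapsto F(\xi,y)$ is of class $C^s$ in $(\xi,y)$, and $\|\nabla_\xi F\|\le C_0a_0\,\partial_yF$.*

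(iii) *$\partial_yF(\xi,y)=0$ if and only if $(\xi,F(\xi,y))\in Z$.*

(iv) *$\nabla_\xi F(\xi,\cdot)\equiv0$ if $\xi$ lies in $\mathcal C$ or on the boundary of a cube of any generation.*

**Proof:** Put $a_j=a_0(4L)^{-j}$ and $\sigma_j=a_j/r_j$. Then $\sigma_j$ grows geometrically, and

$$2L\sigma_j/R=\sigma_{j-1}/2,\qquad r_ja_j^{-s}=r_0a_0^{-s}\,2^{-sj}. \tag{2.2}$$

For a cube $Q$ of generation $j\ge1$, choose a smooth $b_Q$ with values in $[0,1]$ which equals $1$ near $Q$ and has compact support in the interior of the part from which $Q$ was shrunk. We may require its derivatives of order $l\le s$ to be bounded by $C\gamma_j^{-l}$. In generation $0$ put $b_Q=1$.

Choose a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[-1,2]$ and supported in $[-2,3]$. For $I$ of generation $j$ put

$$\psi_I(t)=\psi\big((t-\min I)/r_j\big),\qquad I^*=\bar I+[-2r_j,2r_j].$$

Then $\psi_I$ is supported in $I^*$, and $\psi_{\hat I}=1$ on $I^*$. Summing over the cells of generation $j\ge1$, define

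$$u_j(\xi,t)=\sigma_j\sum_{(Q,I)}b_Q(\xi)\int_{-\infty}^t\Big(\psi_I-\frac1R\psi_{\hat I}\Big),\qquad v_J=t+\sum_{j=1}^Ju_j,\qquad u=\sum_{j\ge1}u_j.$$

*Step 1: size.* The functions $\psi_I$ and $\psi_{\hat I}/R$ have the same integral. So each integral above vanishes for $t\notin\hat I^*$, and it is bounded by $5r_j$. At any point, at most one cube and six parent intervals contribute, hence at most $12L$ terms. Therefore

$$|\partial_\xi^\iota\partial_t^l u_j|\le C\,a_j\gamma_j^{-|\iota|}r_j^{-l}\qquad(|\iota|+l\le s), \tag{2.3}$$

with $C$ independent of $j$ and $a_0$. Since $\sum_j a_j\gamma_j^{-2}\le Ca_0\sum_j j^44^{-j}$, we obtain (i), and the same bound holds for the partial sums.

*Step 2: monotonicity.* Let $S_j=\sigma_j\sum_{(Q,I)}b_Q\psi_I$, the sum being over the cells of generation $j\ge0$. We have $\sum_{Q\subset\hat Q}b_Q\le b_{\hat Q}$. So Lemma 2.3(i) and (2.2) give $\partial_tu_j\ge S_j-\frac12S_{j-1}$. For small $a_0$ we have $S_0\le6\sigma_0\le1$, and then

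$$\partial_tv_J\ge\tfrac12\,(1+S_1+\dots+S_J). \tag{2.4}$$

Thus $v_J(\xi,\cdot)$ has a smooth inverse $F_J(\xi,\cdot)$, the map $t\mapsto t+u(\xi,t)$ is an increasing bijection, and $F_J\to F$ uniformly.

*Step 3: smoothness.* From now on constants may depend on $a_0$. We sum (2.3), using $\sum_{j\le J}\sigma_j\le C\sigma_J$, $\sum_j a_j/\gamma_j<\infty$ and $a_J\le C\gamma_J$. This gives

$$|\partial_\xi^\iota\partial_t^lv_J|+|\partial_\xi^\iota\partial_t^lv_{J-1}|\le C\,a_J^{1-|\iota|}r_J^{-l}\qquad(1\le|\iota|+l\le s). \tag{2.5}$$

Let $J\ge3$, and suppose $F_J(\xi,y)\ne F_{J-1}(\xi,y)$. Then $u_J$ is nonzero at both $(\xi,F_J)$ and $(\xi,F_{J-1})$. Where $u_J\neq0$, the functions $b_Q$ and $\psi_I$ of some cell of generation $J-2$ both equal $1$. By (2.4), $\partial_tv_J$ and $\partial_tv_{J-1}$ are at least $\sigma_{J-2}/2$ at these points.

Pass to the variables $\xi/a_J$, $t/r_J$, $y/a_J$. By (2.5), the rescaled $v_J$ and $v_{J-1}$ have bounded derivatives of orders $1,\dots,s$. At the points considered, their derivatives in the second variable are at least $\sigma_{J-2}/(2\sigma_J)$, a positive number independent of $J$. Implicit differentiation therefore gives

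$$\|D^lF_J\|+\|D^lF_{J-1}\|\le Cr_Ja_J^{-l}\le C2^{-sJ}\qquad(1\le l\le s)$$

on the set $\{F_J\ne F_{J-1}\}$, and by continuity on its closure. Off this closure $F_J-F_{J-1}$ vanishes identically. So all derivatives of $F_J$ of order at most $s$ converge uniformly, and $F\in C^s$.

The identity $\nabla_\xi F_J=-\partial_yF_J\,\nabla_\xi v_J$ gives the inequality in (ii). It also gives (iv), because every $b_Q$ is locally constant at the points named there.

*Step 4: critical points.* The support of $u_j$ lies within a distance of $Z_{j-1}$ that tends to $0$. Hence a point outside $Z$ has a neighbourhood on which only finitely many $u_j$ are nonzero. At the corresponding point, $F$ agrees locally with some $F_J$, and $\partial_yF>0$.

If $(\xi,t)\in Z$, then $S_j\ge\sigma_j$ on $\{\xi\}\times[t,t+r_j]$. By (2.4), the function $t+u(\xi,t)$ increases by at least $\sigma_jr_j/2$ on this interval. Since $\sigma_j\to\infty$, we get $\partial_yF=0$ at the corresponding point. $\square$

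The last lemma of this section is needed only for Theorem 4.2. It uses the Nash inequality on the unit sphere $S\subset\mathbb R^n$ (see [17]): for Lipschitz functions $g$,

$$\|g\|_2^{2+4/q}\le C\big(\|\nabla g\|_2^2+\|g\|_2^2\big)\|g\|_1^{4/q}. \tag{2.6}$$

**Lemma 2.5** *Let $\{K_t\}$, with $t$ in an interval, be a nondecreasing family of nonempty compact convex subsets of a fixed ball in $\mathbb R^n$.*

(i) *For all but countably many $t$, $d_H(K_{t'},K_t)\to0$ as $t'\to t$.*

(ii) *For every $\varepsilon>0$ there is $\eta>0$ such that $\sum_jd_H(K_{t_j'},K_{t_j})^{(n+1)/2}\le\varepsilon$ whenever the intervals $[t_j',t_j]$ are disjoint and each of these distances is at most $\eta$.*

**Proof:** We may take the ball to be $\{\|x\|\le\frac12\}$. On $S$ put $g_t=-\operatorname{dist}(\cdot,K_t)^2$. These functions take values in $[-3,0]$, increase with $t$, and are $C^{1,1}$ with spherical Hessian bounded by $5$.

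For $t'<t$ write $w=g_t-g_{t'}$, $\bar g=(g_t+g_{t'})/2$ and $\rho=\max w$. Then

$$d_H(K_{t'},K_t)\le\rho\le3\,d_H(K_{t'},K_t).$$

For the first inequality, take the point of $K_t$ farthest from $K_{t'}$, and continue the ray from its projection through it until it meets $S$. By the Hessian bound, $w\ge\rho/2$ on a cap of radius $\sqrt{\rho/10}$. Thus $\int_Sw\ge\rho^{1+q/2}/C$, and (i) follows because $\int_Sg_t$ is monotone in $t$.

Apply (2.6) to $w^{3/2}$. We have $\int_S w^3\ge\rho^{3+q/2}/C$, $\int_S w^3\le\rho^2\int_S w$ and $\int_S w^{3/2}\le\rho^{1/2}\int_S w$. With $E:=\rho^{-1}\int_Sw\|\nabla w\|^2$, the result is

$$\rho^{(n+1)/2}\le C\Big(E+\rho\int_Sw\Big)^{q/(q+4)}\Big(\int_Sw\Big)^{4/(q+4)}. \tag{2.7}$$

Suppose that (ii) fails along finite families $\mathcal F_1,\mathcal F_2,\dots$ of intervals for which $\max\rho\to0$. We discard intervals with $\rho=0$. In each family $\sum\int_Sw\le3|S|$. By (2.7) and Hölder's inequality, we reach a contradiction once we show that $\sum_{\mathcal F_l}E\to0$.

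Interpolate $g_t$ linearly in $t$ between the endpoints occurring in $\mathcal F_1,\dots,\mathcal F_l$, and call the result $V(\omega,t)$, $\omega\in S$. Define $\Lambda_l$ almost everywhere on $S\times[-3,0]$ by $\Lambda_l(\omega,V(\omega,t))=\Delta V(\omega,t)$, and by zero outside the region swept out. Then $|\Lambda_l|\le5q$.

Let $[t',t]$ belong to one of these families, and put $W=V-\bar g$, which runs from $-w/2$ to $w/2$. The integral of $\Delta\bar g\,W\,\partial_tW$ over $[t',t]$ is zero. Integrating by parts on $S$, we obtain

$$\int_S\int_{g_{t'}}^{g_t}\Lambda_l\,(y-\bar g)\,dy=\int_{t'}^t\!\int_S\Delta W\,W\,\partial_tW=-\frac12\int_{t'}^t\!\int_S\|\nabla W\|^2\partial_tW-\frac12\Big[\int_SW\|\nabla W\|^2\Big]_{t'}^t.$$

Since $\partial_tW\ge0$, the right side is at most $-\frac18\int_Sw\|\nabla w\|^2$. Let $\Lambda$ be a weak $L^2$ cluster point of $\{\Lambda_l\}$. The same upper bound holds with $\Lambda$ in place of $\Lambda_l$, for every interval of every family.

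Let $\zeta_l=(y-\bar g)/\rho$ on the disjoint regions $\{g_{t'}<y<g_t\}$ with $[t',t]\in\mathcal F_l$, and $\zeta_l=0$ elsewhere. Then $\sum_{\mathcal F_l}E\le-8\int\Lambda\zeta_l$. The functions $\zeta_l$ are bounded by $\frac12$ and have mean zero on vertical segments whose lengths tend to $0$. Testing against continuous functions shows that $\zeta_l\to0$ weakly in $L^2$. Hence $\sum_{\mathcal F_l}E\to0$. $\square$

## 3 Algorithms

As in [6], **A1**, **A2** and **A3** denote the scheme (1.2) with the distances (i), (ii) and (iii) of Definition 2.1. A *run* is any sequence satisfying (1.2), and $\ell=\lim_kf(x^k)$ is its *terminal value*. We write $f^*=\inf_{x\ge0}f(x)$.

**Proposition 3.1** *Let $f$ be continuous and quasiconvex, and let $\{x^k\}$ be a run of A1, A2 or A3.*

(i) *$\{f(x^k)\}$ is nonincreasing. If $z>0$ and $f(z)\le f(x^{k+1})$, then $H(z,x^{k+1})\le H(z,x^k)$.*

(ii) *If $\ell>f^*$, the run has a cluster point $\bar x$ with $f(\bar x)=\ell$ and*

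$$f(x)\ge\ell-C\|x-\bar x\|^2\quad\text{for all }x\ge0\text{ near }\bar x. \tag{3.1}$$

*For A1 and A3 we have $\bar x>0$.*

**Proof:** (i) Comparison with $x^k$ gives the monotonicity. On the segment from $x^{k+1}$ to $z$ we have $f\le f(x^{k+1})$, so $x^{k+1}$ minimizes $d(\cdot,x^k)$ on it. Hence $\langle\nabla_1d(x^{k+1},x^k),z-x^{k+1}\rangle\ge0$, and Lemma 2.1 applies.

(ii) Take $z>0$ with $f(z)<\ell$. By (i) and Lemma 2.1, a subsequence converges to some $\bar x$, which is positive for A1 and A3. For every $x>0$,

$$\ell\le f(x^{k+1})\le f(x)+\bar\lambda\,d(x,x^k).$$

Let $x$ be near $\bar x$ and let $k$ be large in the subsequence. If $\bar x_i>0$, the $i$th term of $d(x,x^k)$ is at most $C(x_i-x_i^k)^2$ by Taylor's formula. If $\bar x_i=0$, we are dealing with A2 and $x_i^k<x_i$. The same bound then follows from $\varphi(t)\le\frac12\varphi''(1)(t-1)^2$ for $t\ge1$. Passing to the limit gives (3.1) for $x>0$, and by continuity for $x\ge0$. $\square$

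For the construction we make two assumptions.

**(H1)** The algorithm is either (a) A1 with a power kernel, or A3 with every $h_i\in C^\infty(0,\infty)$; or (b) A2.

**(H2)** The point $x^0$ is random, with a $C^\infty$ density whose support $X$ is a compact subset of $\mathbb R^n_{++}$.

Assumption (H1) provides a convex function $f_0$ whose runs follow fixed curves, whatever the parameters are.

In case (a) we can write

$$(\nabla_1d(x,y))_i=\varrho_i(x_i)\,[\eta_i(x_i)-\eta_i(y_i)]$$

with smooth $\varrho_i>0$ and $\eta_i'>0$. For A3 take $\varrho_i=1$ and $\eta_i=h_i'$. For A1 take $\varrho_i(t)=t^\beta$ and $\eta_i(t)=-t^{-\beta}/\beta$, or $\log t$ if $\beta=0$. Choose $c>0$ with $c_n<x_n$ for all $x\in X$. Let $B\subset\mathbb R^n_{++}$ be a compact box whose interior contains $\{y:H(c,y)\le\max_XH(c,\cdot)\}$. Extend each term of $d(\cdot,c)$ from the corresponding side of $B$ to a smooth function on $\mathbb R$ with positive second derivative. Let $f_0$ be $\kappa$ times the sum of these extensions, where $\kappa>0$.

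In case (b) put $c=0$, $\eta_i(t)=t$, $B=\mathbb R^n_{++}$ and $f_0=\kappa\|x\|^2$.

In both cases $f_0$ has positive definite Hessian and minimum $f_0(c)=0$. Fix $\kappa$ so large that $\{f_0\le5\}$ misses $X$ and, in case (a), lies in the interior of $B$.

Write $\eta(x)=(\eta_i(x_i))_i$. The equation

$$\eta(x)-\eta(c)=\tau\,(\xi,1),\qquad\tau>0,\quad\xi\in\mathbb R^q,$$

defines smooth coordinates $x=x(\xi,\tau)$ on $\{x>0:x_n>c_n\}$. We call the curves $\xi=\text{const}$ *rays*. Each $x_i$ is monotone along a ray, so the part of a ray between $c$ and a point of $B$ lies in $B$. In $B$ we have $\partial_\tau f_0>0$, and direct substitution gives

$$\nabla_1d\big(x(\xi,\tau),x(\xi,\tau')\big)=-\Theta(\tau,\tau')\,\nabla f_0\big(x(\xi,\tau)\big), \tag{3.2}$$

where

$$\Theta=\frac{\tau'-\tau}{\kappa\tau}\ \text{ in case (a)},\qquad \Theta=-\frac{\tau'\varphi'(\tau/\tau')}{2\kappa\tau}\ \text{ in case (b)}.$$

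The function $\Theta$ is continuous, has the sign of $\tau'-\tau$, and tends to $+\infty$ as $\tau\downarrow0$ for fixed $\tau'$.

Let $p\in(0,1)$. By (H2), $\xi(x^0)$ has a smooth density. Choose finitely many disjoint closed cubes in $\mathbb R^q$ on which this density is positive and whose union $D$ has probability greater than $1-p$. On each cube, the successive conditional distribution functions [16] give a smooth diffeomorphism onto $[0,1]^q$ which carries the conditional law to Lebesgue measure. For $\xi(x)\in D$, let $\pi(x)\in[0,1]^q$ be the image of $\xi(x)$ under the appropriate map. Define $\theta\in(0,1)$ by

$$\theta^q\,\mathbb P\{\xi(x^0)\in D\}=1-p. \tag{3.3}$$

Let $m$ have compact support in $(0,1]$ and satisfy (2.1), and let $F$ be given by Lemma 2.4. The set

$$\Sigma=\{x>0:\ x_n>c_n,\ \xi(x)\in D,\ r_0\le f_0(x)\le4\}$$

is a compact subset of $\mathbb R^n_{++}$. On each of its components, $(\pi,f_0)$ is a diffeomorphism onto $[0,1]^q\times[r_0,4]$. We define

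$$f(x)=F(\pi(x),f_0(x))\ \text{ on }\Sigma,\qquad f(x)=f_0(x)\ \text{ elsewhere}. \tag{3.4}$$

**Proposition 3.2** *If $a_0$ is small enough, the following hold.*

(i) *$f\in C^s(\mathbb R^n)$ is strictly quasiconvex, and $c$ is its only minimizer, with $f(c)=0$.*

(ii) *The other critical points of $f$ are the $x\in\Sigma$ with $(\pi(x),f(x))\in Z$.*

(iii) *In case (b), $\nabla f\ge0$ on $\mathbb R^n_{++}$.*

(iv) *There is $\lambda_*$ such that, for $y\in B$ and $\lambda\ge\lambda_*$, the function $f+\lambda d(\cdot,y)$ has exactly one critical point in $\mathbb R^n_{++}$, and this is its minimizer. If all $\lambda_k\ge\lambda_*$, each $x^0\in X$ generates a unique run, which stays in $B$.*

**Proof:** (i) By Lemma 2.4(i), $f=f_0$ near the boundary of $\Sigma$ and wherever $f_0\notin[3r_0,2]$. Where $f_0\in[3r_0,2]$, also $f\in[3r_0,2]$. This gives the smoothness and the assertion on the minimizer.

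Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[2r_0,3]$ and supported in $(r_0,4)$. For $t\in\mathbb R$ put

$$G_t(x)=f_0(x)-\chi(f_0(x))\,u(\pi(x),t)\ \text{ on }\Sigma,\qquad G_t=f_0\ \text{ elsewhere}.$$

We have $\|G_t-f_0\|_{C^2}\le Ca_0$ uniformly in $t$, and the difference is supported in $\Sigma$. So for small $a_0$ every $G_t$ is strictly convex, and also $|u|\le r_0$.

We claim that $f(x)-t$ and $G_t(x)-t$ have the same sign. This is clear off $\Sigma$. If $x\in\Sigma$ and $f_0(x)\in[2r_0,3]$, it follows from the definition of $F$. For the remaining $x\in\Sigma$ we have $f(x)=f_0(x)$. Then either $u(\cdot,t)=0$, or $t\in[3r_0,2]$ and $|u|\le r_0$ is too small to change the sign. This proves the claim.

Now let $x\ne x'$ and $t=\max\{f(x),f(x')\}$. Then $G_t\le t$ at $x$ and $x'$. Hence $G_t<t$, and so $f<t$, on the open segment between them.

(ii) and (iii). On $\Sigma$,

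$$\nabla f=\partial_yF\,\nabla f_0+(D\pi)^{\mathsf T}\nabla_\xi F. \tag{3.5}$$

Assertion (ii) follows from Lemma 2.4(ii) and (iii). In case (b) the entries of $\nabla f_0=2\kappa x$ have a positive lower bound on $\Sigma$, while the last term of (3.5) has norm at most $Ca_0\partial_yF$. This gives (iii).

(iv) Outside $\Sigma$ the Hessian of $f$ is positive definite. On $\Sigma$ it is bounded, and the Hessian of $d(\cdot,y)$ is uniformly positive definite for $y\in B$. In case (b) the latter fact follows from $\varphi''\ge\nu$. So $f+\lambda d(\cdot,y)$ is strictly convex on $\mathbb R^n_{++}$ for large $\lambda$. It is coercive, and the partial derivatives of $d(\cdot,y)$ tend to $-\infty$ at the corresponding faces of the orthant. Its minimum is therefore attained in $\mathbb R^n_{++}$. In case (a) the run stays in $B$ by Proposition 3.1(i) with $z=c$. $\square$

## 4 Convergence Analysis

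We first determine the runs for the function (3.4). Call a ray *regular* if either $\xi\notin D$, or $\pi$ is on that ray a point of the kind described in Lemma 2.4(iv). By (3.5), on a regular ray we have

$$\nabla f=e(\tau)\,\nabla f_0,$$

where $e\ge0$ is continuous and $e=1$ for small $\tau$.

**Lemma 4.1** *Let $y=x(\xi,\tau')\in B$ lie on a regular ray, and let $\lambda\ge\lambda_*$. Let $\tau_*$ be the largest zero of $e$ in $(0,\tau']$, or $0$ if there is none. Then the minimizer of $f+\lambda d(\cdot,y)$ is a point $x(\xi,\tau)$ with*

$$\tau_*\le\tau\le\tau',\qquad e(\tau)=\lambda\,\Theta(\tau,\tau').$$

**Proof:** By (3.2) and Proposition 3.2(iv), it suffices to solve the last equation. If $\tau_*=\tau'$, take $\tau=\tau'$. Otherwise $e-\lambda\Theta(\cdot,\tau')$ is positive at $\tau'$ and negative just to the right of $\tau_*$, so it has a zero in between. $\square$

On the other rays the iterates are deflected. The next lemma shows that they cannot cross the walls formed by regular rays. Given a cube $Q$ of any generation, let $\Gamma_Q$ be the open set of points $x$ for which $\pi(x)$ is defined and lies in the interior of $Q$. The boundary of $\Gamma_Q$ in $\mathbb R^n_{++}$ consists of regular rays and, in case (a), the point $c$.

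**Lemma 4.2** *Consider a run with $x^0\in X$ and all $\lambda_k\ge\lambda_*$. If $x^k\notin\Gamma_Q$, then $x^{k+1}\notin\Gamma_Q$.*

**Proof:** Write $y=x^k$ and $x=x^{k+1}$, and suppose that $x\in\Gamma_Q$. The function $t\mapsto(\nabla_1d(x,y))_i|_{y_i=t}$ is continuous, vanishes at $t=x_i$, and is strictly decreasing between $x_i$ and $y_i$. In case (a) this is evident. In case (b), Proposition 3.2(iii) and the optimality condition give $y\ge x$, and $t\varphi'(x_i/t)$ is strictly decreasing for $t\ge x_i$.

Hence there is a continuous path $y(\varepsilon)$ in $B$, $0\le\varepsilon\le1$, from $x$ to $y$, such that

$$\nabla_1d(x,y(\varepsilon))=\varepsilon\,\nabla_1d(x,y)=-\frac{\varepsilon}{\lambda_k}\nabla f(x).$$

For $\varepsilon>0$, Proposition 3.2(iv) shows that $x$ minimizes $f+(\lambda_k/\varepsilon)\,d(\cdot,y(\varepsilon))$.

For some $\varepsilon>0$ the point $y(\varepsilon)$ lies on the boundary of $\Gamma_Q$. If it is $c$, then $x=c$. Otherwise it lies on a regular ray outside $\Gamma_Q$, and by Lemma 4.1 so does $x$. Both alternatives contradict $x\in\Gamma_Q$. $\square$

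We can now prove the main result.

**Theorem 4.1** *Assume (H1) and (H2). Let $s\ge2$ be an integer, let $p\in(0,1)$, and let $m$ be a probability measure with compact support in $(0,\infty)$ such that*

$$\dim_A(\operatorname{supp}m)<\frac{n+1}{2s}.$$

*This condition is automatic if $n\ge2s$. Then there are a strictly quasiconvex $f\in C^s(\mathbb R^n)$, with a unique minimizer $c\ge0$ and $f(c)=0$, and a number $\lambda_*>0$, such that the following hold for every bounded sequence $\lambda_k\ge\lambda_*$.*

(i) *Each $x^0\in X$ generates a unique run. The run converges, and its limit does not depend on $\{\lambda_k\}$.*

(ii) *The terminal value $\ell(x^0)$ has the law $p\delta_0+(1-p)m$.*

(iii) *The set of $x^0\in X$ whose limit does not solve (P) is closed and nowhere dense. The critical points of $f$ other than $c$ form a compact totally disconnected set.*

**Proof:** Multiplying $f$ and all the $\lambda_k$ by a positive constant does not change the runs. So we may assume $\operatorname{supp}m\subset(0,1]$ and take $f$ and $\lambda_*$ from Proposition 3.2. Let $X_{\mathcal C}$ be the set of $x^0\in X$ with $\xi(x^0)\in D$ and $\pi(x^0)\in\mathcal C$.

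*Case 1: $x^0\in X_{\mathcal C}$.* The ray of $x^0$ is regular. By Lemma 2.3(iii) and Proposition 3.2(ii) it contains critical points. All of them precede $x^0$, because $f_0(x^0)>5$. Let $\tau_*>0$ be the coordinate of the last one. The value of $f$ there is $T(\pi(x^0))$.

By Lemma 4.1, $x^k=x(\xi,\tau_k)$ with $\tau_k\downarrow\tau_\infty\ge\tau_*$. Since $\{\lambda_k\}$ is bounded,

$$e(\tau_\infty)=\lim_k\lambda_k\Theta(\tau_{k+1},\tau_k)=0.$$

Thus $\tau_\infty=\tau_*$. The run converges to $x(\xi,\tau_*)$, and $\ell(x^0)=T(\pi(x^0))>0$.

*Case 2: $x^0\in X\setminus X_{\mathcal C}$.* For some $j$, the point $x^0$ lies outside $\Gamma_Q$ for every cube $Q$ of generation $j$. By Lemma 4.2 so do all the iterates and, these sets being open, all the cluster points. On the other hand, these sets cover the critical points other than $c$.

Suppose that $\ell>0$, and take $\bar x$ from Proposition 3.1(ii). If $\bar x>0$, then (3.1) gives $\nabla f(\bar x)=0$ with $\bar x\ne c$, which we have just excluded. Otherwise we are in case (b), and $f=\kappa\|x\|^2$ near $\bar x\ne0$. Then (3.1) fails at $(1-\varepsilon)\bar x$ for small $\varepsilon>0$. Therefore $\ell=0$. Since $f$ is coercive with unique minimizer $c$, we get $x^k\to c$.

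This proves (i). By (3.3), $X_{\mathcal C}$ has probability $1-p$. Conditionally on this event, $\pi(x^0)$ is uniform on $\mathcal C$, so (ii) follows from Lemma 2.3(iii). Finally, $X_{\mathcal C}$ is closed and nowhere dense because $\mathcal C$ is. The critical points other than $c$ form finitely many disjoint homeomorphic copies of $Z$. This gives (iii). $\square$

To see that the dimension condition is sharp for $s=2$, we bound the set of all nonoptimal terminal values. Neither (H1) nor (H2) is needed here.

**Theorem 4.2** *Let $f$ be continuous and quasiconvex, and let $V$ be the set of all terminal values greater than $f^*$ of runs of A1, A2 or A3. Then $\mathcal H^{(n+1)/4}(V)=0$.*

**Proof:** For a positive integer $N$ put $K_t=\{x\ge0:\|x\|\le N,\ f(x)\le t\}$, and let $t_N$ be the least $t$ for which this set is nonempty. Let $V_N$ be the set of $t>t_N$ for which there is $\bar x\in K_t$ with $f(x)\ge t-N\|x-\bar x\|^2$ for all $x\ge0$ near $\bar x$. By Proposition 3.1(ii), $V\subset\bigcup_NV_N$. For $t\in V_N$ and small $r>0$,

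$$d_H(K_{t-r},K_t)\ge\operatorname{dist}(\bar x,K_{t-r})\ge\sqrt{r/N}. \tag{4.1}$$

Remove from $V_N$ the countable exceptional set of Lemma 2.5(i). Given $\varepsilon>0$, take $\eta\le\varepsilon$ from Lemma 2.5(ii). For each remaining $t$ choose $r\le\varepsilon$ such that (4.1) holds and its left side is at most $\eta$. By the basic covering theorem [13, Theorem 2.1], there is a countable disjoint subfamily of the intervals $[t-r,t]$ whose fivefold dilates cover all of them. For this subfamily,

$$\sum(5r)^{(n+1)/4}\le(5N)^{(n+1)/4}\sum d_H(K_{t-r},K_t)^{(n+1)/2}\le(5N)^{(n+1)/4}\,\varepsilon.$$

Letting $\varepsilon\to0$ gives $\mathcal H^{(n+1)/4}(V_N)=0$. $\square$

**Corollary 4.1** *Assume (H1) and (H2), and fix $p\in(0,1)$. Call a probability measure $m$ with compact support in $(0,\infty)$ attainable if the terminal value has the law $p\delta_0+(1-p)m$ for some $C^2$ quasiconvex $f$ with $f^*=0$ and some bounded sequence $\{\lambda_k\}$. Then every such $m$ is attainable if and only if $n\ge4$. For $n=2,3$, the condition $\dim_A(\operatorname{supp}m)<(n+1)/4$ is sufficient, and it is no longer sufficient if equality is allowed.*

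**Proof:** The positive assertions are Theorem 4.1 with $s=2$. For $n=3$ take the uniform law on an interval. For $n=2$ take the natural measure on a self-similar Cantor set of dimension $3/4$. In both cases the support has Assouad dimension $(n+1)/4$, and the measure vanishes on $\mathcal H^{(n+1)/4}$-null sets. By Theorem 4.2 it is not attainable. $\square$

## 5 Conclusions and future work

We have studied the terminal value of A1, A2 and A3 when the starting point is random. Under (H1) and (H2), in dimension at least four, and with bounded parameters above a threshold, a $C^2$ strictly quasiconvex objective can produce any failure probability in $(0,1)$ and any law of the optimality gap with compact support in $(0,\infty)$. This happens although the nonoptimal critical set is totally disconnected and the method succeeds from a relatively open dense set of starting points. In this generality, random initialization cannot take the place of the conditions $\nabla f(\bar x)\ne0$ or $\lambda_k\to0$ of [6].

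Three questions remain open. We do not treat $p=0$, where the method fails almost surely. We do not treat A1 for kernels in $\Phi_1$ other than the power kernels, since we have no analogue of (3.2) for them. Finally, the bound $(n+1)/(2s)$ is shown to be sharp only for $s=2$.
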